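# SIGN LOCKING IN KERNEL GRADIENT TRAINING OF ONE-COLUMN SPECTRAL FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectral projector can have a smooth exact factor that gradient training never finds. We study predictors $ww^\top$ of a rank-one projector on a closed $n$-manifold. They are trained on the unregularized squared Frobenius loss by gradient flow for an elliptic kernel of Sobolev order $s>n/2$. The infinitely wide two-layer ReLU network is the case $2s=n+1$.

Our main result is a maximal inequality that is uniform over infinite training time. Starting from population risk $\mathcal R$, the inputs whose prediction ever moves by more than $1/4$ have mass $O(\mathcal R\log^2(2+L))$, where $L$ bounds the Hölder constants of the starting predictor and the target. For $S$ random training inputs, the corresponding fraction is $O(\mathcal R\log^2S)$ in terms of the empirical risk, with high probability and for all labels. Both bounds also hold for gradient descent with small steps.

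Inconsistent signs are therefore permanent once they have been fitted well. Under the population flow they cause unit error at all later times, a $\mathsf W_p$-robust error floor of order $\varepsilon^{p/(p+1)}$, and a risk that is not $o(t^{-1/(2s)})$. For the ReLU limit with standard initialization, this has positive probability for every target with a smooth exact factor, including a constant one. For every Hölder initialization law and output dimension at least two, there are such targets on which, with probability arbitrarily close to one, either this happens or the risk stays above $c/\log^2(2+t)$. Factors with a continuous rotation symmetry among their columns are not covered.

## 1 INTRODUCTION

A learned eigensolver maps a parameter $x$ to a mode of a symmetric operator. A simple real mode is defined only up to sign, so the natural target is its projector $P(x)$. The output $w(x)\in\mathbb R^N$ is then scored through $w(x)w(x)^\top$.

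Anonymous (2027) determines the best error of Lipschitz factors in several families where topology forbids an exact factor. With one column and a sign-reversing loop, every continuous predictor has a unit-error point and a Wasserstein error floor of order $\varepsilon^{p/(p+1)}$. That paper suggests checking the topology before choosing the output width. Its rates concern best approximation, and it leaves open what training attains.

We show that passing the topological check is not enough. Suppose that $P=vv^\top$ for a smooth unit field $v$. Training may fit $v$ on one region and $-v$ on another, with a thin wall of error between them. The question is whether further training removes the wall.

**Setting and bounds.** For a training measure $\nu$ and a kernel $K$, put
$$V(x,w)=\tfrac14\|ww^\top-P(x)\|_F^2,\qquad \mathcal R_\nu(w)=\int V(x,w(x))\,d\nu(x),$$
and consider
$$\dot w_t(x)=-\int K(x,y)\,\nabla_wV(y,w_t(y))\,d\nu(y). \tag{1}$$
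This equation describes a linear head on frozen features, and it is the tangent-kernel limit of a wide network (Jacot et al., 2018). For the elliptic kernels of Section 2 and a smooth population law $\nu=\mu$, we prove
$$\mu\Big\{x:\sup_{t\ge0}|w_t(x)-w_0(x)|>\tfrac14\Big\}\le C\,\mathcal R_\mu(w_0)\log^2(2+L), \tag{2}$$
where $L$ bounds the Hölder seminorms of $w_0$ and $P$. Any training time can serve as time zero. Up to the logarithm, the volume that a wall can sweep during all future training is thus bounded by the current risk.

Monotonicity of the risk does not give (2). It limits the mass that is changing sign at one instant, but a thin wall could still travel across the whole domain. Under the Allen–Cahn equation, which has the same double well, curved walls do travel and disappear. For (1), the energy identity only bounds the displacement by $C\sqrt{t\mathcal R_\nu(w_0)}$.

**Relation to earlier works.** Anonymous (2027) and Heightman et al. (2026) obtain defects from a nontrivial target bundle. Our defects occur for trivial bundles. The closest result on optimization is due to Esmaeili et al. (2023), who identify topological defects created by initialization. They show that an encoder's winding number is preserved if its output avoids the origin throughout training, and they note that this assumption can fail. We derive persistence from the training equation, with no assumption on the later trajectory.

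Standard tangent-kernel convergence proofs use a convex loss or a lower bound on the Gram spectrum (Jacot et al., 2018; Du et al., 2019). Here the loss is nonconvex and the kernel eigenvalues tend to zero. Pinned interfaces are known in viscoelasticity, convolution models, and graph models (Pego, 1987; Bates et al., 1997; van Gennip et al., 2014). In those equations the restoring force acts directly at each point, whereas in (1) the entire force passes through a smoothing operator.

Our proof follows the excess-decay scheme of elliptic regularity theory (Giaquinta, 1983). The new step is to pass to smaller spatial scales while averaging over longer times. The passage from a wall to a transport bound is that of Anonymous (2027). The lower bound in training time follows the strategy of Kohn & Otto (2002).

**Consequences for eigenvector learning.** For these dynamics, the Wasserstein floor can occur at a width that admits exact representation. Unlimited data and unlimited training time do not remove it. A small loss limits how many sign decisions can still be corrected.

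## 2 TRAINING DYNAMICS AND DISTRIBUTIONAL ROBUSTNESS

Let $X$ be a closed connected Riemannian manifold of dimension $n\ge1$. Let $\mu$ be a probability measure with a smooth positive density, and write $\mathcal R=\mathcal R_\mu$. The target $P$ is a Borel field of rank-one orthogonal projectors on $\mathbb R^N$.

Throughout, $K$ is a *Sobolev kernel of order $s>n/2$*. This means that its integral operator on $L^2(\mu)$ is self-adjoint, positive, injective, and a classical elliptic pseudodifferential operator of order $-2s$. Examples are the Matérn kernels $(1-\Delta)^{-s}$ and the ReLU kernel of Section 3.

For continuous $w_0$, equation (1) has a unique global solution. *Gradient descent* means its explicit Euler scheme, interpolated linearly in time. Define the set of revised inputs by
$$\mathrm{Rev}=\Big\{x:\sup_{t\ge0}|w_t(x)-w_0(x)|>\tfrac14\Big\}.$$
Fix $0<\gamma<1$, and let $[\cdot]_\gamma$ denote the Hölder seminorm.

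**Theorem 1 (Sign locking).** *There are $C,h_0>0$, depending only on $X,\mu,K,\gamma$, for which the following bounds hold for the flow (1) and for gradient descent with step at most $h_0$.*

*(a) If $\nu=\mu$ and $[w_0]_\gamma+[P]_\gamma\le L$, then*
$$\mu(\mathrm{Rev})\le C\,\mathcal R(w_0)\log^2(2+L). \tag{3}$$

*(b) Let $\nu$ be the empirical measure of $S\ge2$ independent draws from $\mu$. With probability at least $1-1/S$, simultaneously for every $P$ and every continuous $w_0$,*
$$\nu(\mathrm{Rev})\le C\,\mathcal R_\nu(w_0)\log^2S. \tag{4}$$

Part (b) requires no regularity of the labels. It is informative once the empirical risk is below a small multiple of $\log^{-2}S$. Risk monotonicity alone prevents sign changes only below order $1/S$.

**Proof idea.** Spatial scale $R$ is learned on time scale $R^{-2s}$. Near an input with small local loss, we average the trajectory over a window of length $\tau=\Lambda^{2s}$ and magnify space by $\Lambda$. The averaged path nearly solves the same equation. Two energy estimates show that averaging gains a factor $\tau^{-1/2}$, while magnification costs $\Lambda^{n/2}$. Since $s>n/2$, the combined step is a contraction. Iterated averages converge to the initial state, and summing their differences bounds the whole trajectory. Appendix A gives the proof.

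**Other losses.** The proof uses two properties of the nonnegative loss. For $|e|\le1$,
$$\begin{aligned}|\nabla V(x,w+e)-\nabla V(x,w)-He|&\le C\big(V(x,w)^{1/2}+|e|\big)|e|,\\ \operatorname{dist}\big(w,\{V(x,\cdot)=0\}\big)&\le CV(x,w)^{1/2},\end{aligned} \tag{5}$$
where $H=H(x,w)$ is Borel and symmetric, with $cI\preceq H\preceq CI$. Theorem 1 holds for every Borel loss satisfying (5), with constants that also depend on those in (5). In part (a), $[P]_\gamma$ is replaced by any $L'$ such that $V(y,w)^{1/2}\le L'\operatorname{dist}(x,y)^\gamma$ whenever $V(x,w)=0$. This includes several simple modes, each learned up to its own sign. It also includes real phase retrieval with magnitudes bounded above and away from zero.

### 2.1 LOCKED SIGNS, TRANSPORT, AND TRAINING TIME

From now on, we use the population flow and the projector loss. Call $P$ *factorizable* if $P=vv^\top$ for a smooth unit field $v$. Following Anonymous (2027), put
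$$\ell_w=\|ww^\top-P\|_{\mathrm{op}}^2,\qquad \mathcal D_{p,\varepsilon}(w)=\sup_{\mathsf W_p(\mu,\rho)\le\varepsilon}\int\ell_w\,d\rho .$$
A trajectory is *$a$-locked* if there are a time $t_0$ and sets $\Omega_\pm$, each of mass at least $a$, such that $\pm v\cdot w_t\ge1/2$ on $\Omega_\pm$ for all $t\ge t_0$.

**Corollary 2 (Permanent defects).** *Let $P$ be factorizable, $w_0\in C^\gamma$, and $a>0$. Suppose that at some time $t_0$ both sets $\{\pm v\cdot w_{t_0}>3/4\}$ have mass at least*
$$a+C\,\mathcal R(w_{t_0})\log^2\big(2+[w_{t_0}]_\gamma+[P]_\gamma\big).$$
*Then the trajectory is $a$-locked. Every $a$-locked trajectory satisfies, for $t\ge t_0$, $1\le p<\infty$, and $0<\varepsilon\le1$,*
$$\sup_X\ell_{w_t}\ge1,\qquad \mathcal D_{p,\varepsilon}(w_t)\ge ca\,\varepsilon^{p/(p+1)}. \tag{6}$$
*It also satisfies*
$$\limsup_{t\to\infty}\,t^{1/(2s)}\mathcal R(w_t)\ge ca. \tag{7}$$
*Here $c>0$ depends only on $X,\mu,K,N$.*

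The floor in (6) has the same order as the floor forced by a sign-reversing loop. For comparison with (7), if $w_0\in H^s$ and $w_tw_t^\top\to P$ uniformly, then $\mathcal R(w_t)=O(1/t)$ (Lemma 7).

## 3 WIDE NETWORKS AND FACTORIZABLE TARGETS

Let $X\subset\mathbb R^d$ be a smooth closed submanifold, and put $\tilde x=(x,1)$. Consider the network
$$w(x)=q^{-1/2}\sum_{i=1}^q a_i\,(b_i\cdot\tilde x)_+$$
with independent standard Gaussian parameters and both layers trained. As $q\to\infty$, its initial function becomes a centered Gaussian field $g$. Its tangent kernel becomes $K(x,y)I_N$, where
$$K(x,y)=\frac{|\tilde x||\tilde y|}{2\pi}\big(\sin\vartheta+2(\pi-\vartheta)\cos\vartheta\big),\qquad \vartheta=\angle(\tilde x,\tilde y) \tag{8}$$
(Cho & Saul, 2009; Jacot et al., 2018). Our statements concern equation (1) with this kernel.

**Proposition 3 (The ReLU limit).** *The kernel (8) is a Sobolev kernel of order $(n+1)/2$. The field $g$ belongs to $C^\gamma$ almost surely, and its support there contains every smooth function.*

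For this network, the exponent in (7) is $1/(n+1)$.

**Theorem 4 (Failure without a topological obstruction).** *Let $0<\eta<1$, and run the population flow from a random $w_0\in C^\gamma$.*

*(a) Suppose that the support of $w_0$ contains every smooth function. For every factorizable target, with positive probability, the trajectory is $\frac14$-locked and $\mathcal R(w_t)\le\eta$ for all $t$.*

*(b) Let $N\ge2$, and fix any law of $w_0$. There is a factorizable target for which, with probability at least $1-\eta$, either the trajectory is $\frac14$-locked or*
$$\inf_{t\ge0}\,\mathcal R(w_t)\log^2(2+t)>0. \tag{9}$$
*In both cases $w_tw_t^\top$ does not converge uniformly to $P$.*

*(c) Let $N\ge2$, let $X$ be the unit sphere with uniform measure, and use (8) with $w_0=\alpha g$. For every sufficiently small $\alpha>0$, there is a factorizable target for which the trajectory is $\frac14$-locked with probability at least $1-\eta$.*

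The targets in (b) and (c) make half-turns inside thin layers. Early training does not resolve the layers and chooses its signs without regard to them. Theorem 1 then prevents later training from revising those signs. Each target is the ground-state projector of the smooth family $I-P$, whose gap is one.

## 4 DISCUSSION AND LIMITATIONS

Whether an exact factor exists and whether training finds it are separate questions. For one column, a topological check answers only the first. Corollary 2 gives a condition at a single checkpoint that implies failure at every later one.

The results concern fixed kernels and unregularized full-batch training. They do not cover feature learning, weight decay, or gradient noise, and their constants depend on the input dimension. The probability in Theorem 4(a) may be very small. The targets in (b) and (c) depend on $\eta$ and on the initialization law. We prove no upper bound matching (7), and we do not know whether the logarithms in Theorem 1 are needed.

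With two or more columns, the zeros of the loss $\|WW^\top-P\|_F^2$ form a continuum, so (5) fails. Whether defects can be permanent in that case remains open.

## A PROOF OF THE LOCKING INEQUALITY

### A.1 THE LOSS AND THE ENERGY BOUND

We suppress the argument $x$ of $V$. The matrix $F=ww^\top-P$ has rank at most two, and
$$\nabla^2V=I+P+(\operatorname{tr}F)I+2F,\qquad V=\tfrac14(|w|^2-1)^2+\tfrac12|(I-P)w|^2 .$$
These formulas give (5) with $H=I+P$ and absolute constants.

Condition (5) implies that the zeros of $V(x,\cdot)$ are uniformly separated. It also gives
$$V(w+e)\le V(w)+\nabla V(w)\cdot e+C(1+V(w)^{1/2})|e|^2\qquad(|e|\le1).$$
Choose $e$ opposite to the gradient, of length $\min\{1,V^{1/2}\}$, and use $V\ge0$. This proves the first bound below, and the second then follows from the same Taylor inequality:
$$|\nabla V|\le C(V^{1/2}+V),\qquad V(w+e)^{1/2}\le C\big(V(w)^{1/2}+|e|\big). \tag{10}$$

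Identify a function with its product with $\mu$. Set $A=K^{-1}$ and $\|g\|_A^2=\langle Ag,g\rangle$. Ellipticity and positivity give $\|g\|_A\asymp\|g\|_{H^s}$. Since $s>n/2$, the space $H^s$ is an algebra of continuous functions, and finite measures belong to $H^{-s}$.

Equation (1) is therefore a locally Lipschitz differential equation in $w_0+H^s$, and $\frac d{dt}\mathcal R_\nu(w_t)=-\|\dot w_t\|_A^2$. Hence
$$\|w_t-w_r\|_A^2\le(t-r)\,\mathcal R_\nu(w_r)\qquad(t\ge r), \tag{11}$$
which gives global existence.

Theorem 1 is trivial unless $\mathcal R_\nu(w_0)\le1$. In that case, the Taylor inequality shows that a descent step of size $h\le h_0$ lowers the risk by at least $\frac h2\|\dot w\|_A^2$. By (5), the gradient changes during the step by at most $C\|\dot w\|_A$ in $L^2(\nu)$. Thus both the flow and gradient descent satisfy
$$A\dot w+\nabla V(w)\nu=f\nu,\qquad \sup_t\mathcal R_\nu(w_t)+\int_0^\infty\!\big(\|\dot w\|_A^2+\|f\|_{L^2(\nu)}^2\big)\,dt\le C\mathcal R_\nu(w_0). \tag{12}$$
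The rest of this appendix uses the dynamics only through (12).

### A.2 LOCAL UNITS AND COMMUTATORS

Fix $x_0\in X$. Take coordinates centered at $x_0$ in which $\mu$ is Lebesgue measure. Translates of finitely many such charts suffice, and their ranges contain a ball $B_{2R_0}$ with a fixed $R_0\le1$.

*At scale $R\le R_0$*, divide lengths by $R$, multiply $\mu$ and $\nu$ by $R^{-n}$, and multiply both $A$ and time by $R^{2s}$. The equation keeps its form. In these units, define
$$T(g)=\int_X(1+\operatorname{dist}(y,x_0))^{-n-2s}|g(y)|\,d\mu(y),\qquad \|g\|_*=\|g\|_{H^s(B_1)}+T(g).$$
Sobolev norms on balls are restriction norms. The norm $\|\cdot\|_{-s}$ is dual to the $H^s$ norm on $C_c^\infty(B_1)$.

We use the standard mapping, commutator, and parametrix properties of pseudodifferential operators (Taylor, 1981). The following facts hold uniformly in $R$ and $x_0$.

- Localized to $B_1$, the operator $A$ is elliptic of order $2s$, with uniform symbol bounds. Indeed, its rescaled symbol $R^{2s}a(Rx,\xi/R)$ satisfies these bounds for $|\xi|\ge1$, and the bounded low-frequency part has a uniformly smooth kernel.
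- Off the diagonal, the kernel of $A$ is bounded by $C\operatorname{dist}(x,y)^{-n-2s}$.
- If $g$ is supported in $B_1$, then $\langle Ag,g\rangle\ge c\|g\|_{H^s}^2$. This follows by scaling the homogeneous seminorm and applying Poincaré's inequality.

For $1/4\le a<b\le3/4$, put $d=b-a$. Let $0\le\chi\le1$ be a standard cutoff that equals one on $B_a$ and is supported in $B_{a+d/4}$. The letter $M$ denotes a bound of the form $C_\eta d^{-\beta}$, where $\beta$ depends only on $n$ and $s$.

**Lemma 5 (Localization).** *Let $\eta>0$ and $g,z\in H^s(X)$. Then*
$$\langle Ag,\chi^2g\rangle\ge c\|g\|_{H^s(B_a)}^2-\eta\|g\|_{H^s(B_b)}^2-M\|g\|_{L^2(B_b)}\|g\|_* . \tag{13}$$
*If $Ag=G_1+G_2$ in $B_b$, then*
$$|\langle[A,\chi]g,\chi z\rangle|\le\big(\eta\|G_1\|_{L^2(B_1)}+M\|g\|_*\big)\|\chi z\|_{L^2}+M\|G_2\|_{-s}\|z\|_* . \tag{14}$$

*Proof.* Let $\zeta$ equal one on $B_{a+d/2}$ and be supported in $B_{a+3d/4}$. On the support of $\chi$, the kernel bound gives $|[A,\chi](1-\zeta)g|\le MT(g)$.

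The operator $[A,\chi]$ has order $2s-1$. Interpolation and Young's inequality therefore give
$$|\langle[A,\chi]\zeta g,\chi g\rangle|\le M\|\zeta g\|_{H^{s-1}}\|\chi g\|_{H^s}\le\eta\|g\|_{H^s(B_b)}^2+M\|g\|_{L^2(B_b)}^2 .$$
Since $\langle Ag,\chi^2g\rangle=\langle A\chi g,\chi g\rangle-\langle[A,\chi]g,\chi g\rangle$, this proves (13).

For (14), let $\zeta'$ equal one on $B_{a+7d/8}$ and be supported in $B_b$. A local parametrix gives
$$\zeta g=Q(\zeta'Ag)+r,\qquad \|r\|_{H^{2s}}\le M\|g\|_*,$$
where $Q$ has order $-2s$ and both terms are supported in $B_b$. The operator $[A,\chi]Q$ has order $-1$. Its action on $\zeta'G_1$ is thus bounded in $L^2(B_b)$ by
$$M\|\zeta'G_1\|_{H^{-1}}\le\eta\|G_1\|_{L^2}+M\|\zeta'G_1\|_{H^{-s}}\le\eta\|G_1\|_{L^2}+M\big(\|g\|_*+\|G_2\|_{-s}\big).$$
The last step uses $\zeta'G_1=\zeta'Ag-\zeta'G_2$. The contribution of $\zeta'G_2$ to the pairing is at most $M\|G_2\|_{-s}\|z\|_*$. That of $r$ is at most $M\|g\|_*\|\chi z\|_{L^2}$.

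Only finitely many derivatives of the cutoffs enter these estimates, so the constants are polynomial in $1/d$. ∎

To treat sampled data, define at the current scale
$$D=\sup\Big\{\Big|\int_{B_1}g\,d(\nu-\mu)\Big|:\|g\|_{H^s(B_1)}\le1\Big\},\qquad \omega=\mu+\nu .$$
For population training, $D=0$. If $D\le1$, then $\omega(B_1)\le C$, and the algebra property gives
$$\Big|\|g\|_{L^2(B_1,\nu)}^2-\|g\|_{L^2(B_1,\mu)}^2\Big|\le CD\|g\|_{H^s(B_1)}^2 . \tag{15}$$
For $G\in L^2(B_1,\omega)$, the functional $g\mapsto\int G\cdot g\,d\omega$ is consequently bounded by $C\|G\|_{L^2(\omega)}(\|g\|_{L^2(\mu)}+\sqrt D\|g\|_{H^s})$. The Hahn–Banach theorem yields a splitting on $B_1$:
$$G\omega=G_1+G_2,\qquad \|G_1\|_{L^2(\mu)}\le C\|G\|_{L^2(\omega)},\qquad\|G_2\|_{-s}\le C\sqrt D\,\|G\|_{L^2(\omega)} . \tag{16}$$

We also use the following iteration lemma (Giaquinta, 1983, Chapter V, Lemma 3.1). If a bounded function $\phi\ge0$ satisfies $\phi(a)\le\frac12\phi(b)+Z(b-a)^{-\beta}$ whenever $a_0\le a<b\le b_0$, then $\phi(a_0)\le C_\beta Z(b_0-a_0)^{-\beta}$.

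### A.3 AVERAGING IN TIME AND MAGNIFYING IN SPACE

Fix a continuous reference function $u_*$. A path $(u_t)_{t\in\mathbb R}$ is *admissible* at a given scale if it has the following properties. The difference $u_t-u_*$ is locally Lipschitz into $H^s(X)$ and vanishes for $t\le0$. In $B_1$,
$$A\dot u+\nabla V(u)\nu=\theta(t)\nabla V(u_*)\nu+f\omega . \tag{17}$$
Here $0\le\theta\le1$, with $\theta=1$ and $f=0$ for $t<0$, and $\theta=0$ for $t>2$.

Define the excess $E$ and the source $\sigma$ by
$$E^2=\int\|\dot u_t\|_*^2\,dt+\int\!\!\int_{B_1}|f|^2\,d\omega\,dt+\sup_t\int_{B_1}V(u_t)\,d\nu,\qquad \sigma^2=\int_{B_1}V(u_*)\,d\nu .$$
In particular, $\sigma\le E$.

**Lemma 6 (Contraction of the excess).** *There are $\Lambda\ge4$, $\epsilon_1>0$, and $C_1$ with the following property. Let $u$ be admissible at scale $R$, with $E,D\le\epsilon_1$. Put $\tau=\Lambda^{2s}$ and*
$$\bar u_t=\frac1\tau\int_{t-\tau}^tu_r\,dr .$$
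*Then $\bar u$ is admissible at scale $R/\Lambda$, and its excess $E'$ at that scale satisfies*
$$E'\le\tfrac12E+C_1\sigma,\qquad \sup_t|\bar u_t(x_0)-u_t(x_0)|\le C_1E .$$

*Proof.* The constants $C$ and $M$ below do not depend on $\Lambda$, while $C_\tau$ may. We choose $\Lambda$ at the end, and then take $\epsilon_1$ small in terms of it.

*Step 1: two equations.* Put $z_t=u_t-u_{t-\tau}=\tau\dot{\bar u}_t$. Then
$$\int\|\dot z\|_*^2\,dt\le4E^2,\qquad\int\|z\|_*^2\,dt\le\tau^2E^2 . \tag{18}$$
Let $o_t=\int_{t-\tau}^t\|\dot u_r\|_{L^\infty(B_1)}\,dr$. We have $o_t\le C\sqrt\tau E\le1$ and $\|o\|_{L^2(dt)}\le C\tau E$. The first bound proves the second assertion of the lemma.

By (5), any increment with $|e_t(x)|\le o_t$ satisfies
$$\|\nabla V(u_t+e_t)-\nabla V(u_t)-He_t\|_{L^2(B_1,\nu)}\le C(E+o_t)\,o_t, \tag{19}$$
where $H$ is evaluated at $u_t$. The right side has $L^2(dt)$ norm at most $C_\tau E^2$, which is at most $E$ for small $\epsilon_1$.

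Subtract (17) at times $t$ and $t-\tau$, and use (19) with $e_t=-z_t$. Since $\nu\le\omega$, we obtain
$$A\dot z+(Hz)\nu=G\omega+h,\qquad \|G\|_{L^2(dt\,d\omega)}\le3E, \tag{20}$$
where $h=(\theta(t)-\theta(t-\tau))\nabla V(u_*)\nu$. This term vanishes outside $0\le t\le\tau+2$. By (10), its total variation on $B_1$ is at most $C\sigma$. Thus $\int\|h\|_{-s}^2\,dt\le C_\tau\sigma^2$.

Next, average (17) over $[t-\tau,t]$. Expand both $\nabla V(\bar u_t)$ and $\nabla V(u_r)$ about $u_t$ using (19). The linear terms cancel after averaging, so
$$A\dot{\bar u}+\nabla V(\bar u)\nu=\bar\theta\,\nabla V(u_*)\nu+f'\omega,\qquad\|f'\|_{L^2(dt\,d\omega)}\le3E . \tag{21}$$
The average $\bar\theta$ vanishes for $t>\tau+2$, and $\tau+2\le2\tau$. Hence $\bar u$ is admissible at the new scale.

Write $Y=E+C_\tau\sigma$, with $C_\tau$ sufficiently large.

*Step 2: long increments are square integrable, with no loss in $\tau$.* Put
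$$\phi(a)=\int\!\!\int_{B_a}|z|^2\,d\omega\,dt,$$
which is at most $C\tau^2E^2$. Test (20) with $\chi^2z$, and use
$$\langle A\dot z,\chi^2z\rangle=\tfrac12\tfrac d{dt}\langle A\chi z,\chi z\rangle-\langle[A,\chi]\dot z,\chi z\rangle .$$
The quadratic form is nonnegative and vanishes at $t=0$. Integrate in time and use $H\succeq cI$, (15), and (18). This gives
$$\phi(a)\le CE\phi(b)^{1/2}+MC_\tau\sigma E+MD\tau^2E^2+C\int|\langle[A,\chi]\dot z,\chi z\rangle|\,dt .$$

Apply (16) to the restriction of $G\omega-(Hz)\nu$ to $B_b$, and add $h$ to the second part. Then $A\dot z=G_1+G_2$ in $B_b$, with
$$\|G_1\|_{L^2_tL^2}\le C\big(E+\phi(b)^{1/2}\big),\qquad\|G_2\|_{L^2_tH^{-s}}\le C\sqrt D\,\tau E+C_\tau\sigma .$$
By (14) and (18), the commutator integral is at most
$$C\eta\,\phi(b)+ME\phi(b)^{1/2}+M\sqrt D\,\tau^2E^2+MC_\tau\sigma E .$$
Fix $\eta$ small, independently of $\tau$, and require $\tau^2\sqrt{\epsilon_1}\le1$. Young's inequality gives $\phi(a)\le\frac12\phi(b)+MY^2$. The iteration lemma on $[1/2,3/4]$ yields
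$$\phi(1/2)\le CY^2 . \tag{22}$$

*Step 3: the averaged path has little loss and dissipation.* Let $1/4\le a<b\le1/2$ and $g=\dot{\bar u}=z/\tau$. Testing (21) with $\chi^2g$ gives
$$\frac d{dt}\int\chi^2V(\bar u)\,d\nu+\langle Ag,\chi^2g\rangle=\big\langle\bar\theta\,\nabla V(u_*)\nu+f'\omega,\ \chi^2g\big\rangle .$$
By (22) and (18),
$$\int\!\!\int_{B_{1/2}}|g|^2\,d\omega\,dt\le CY^2/\tau^2,\qquad\int\|g\|_*^2\,dt\le E^2 . \tag{23}$$
The absolute value of the right side of the energy identity therefore has time integral at most $C_\tau\sigma E+CEY/\tau\le CY^2/\tau$. The initial loss is at most $\sigma^2\le Y^2/\tau$. The last term of (13) has time integral at most $MY^2/\tau$.

Put
$$\psi(a)=\sup_t\int_{B_a}V(\bar u_t)\,d\nu+\int\|g\|_{H^s(B_a)}^2\,dt,$$
which is finite by (10) and (23). For a small fixed $\eta$, inequality (13) gives $\psi(a)\le\frac12\psi(b)+MY^2/\tau$. Hence
$$\psi(1/4)\le CY^2/\tau . \tag{24}$$

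*Step 4: change of scale.* The new unit ball is $B_{1/\Lambda}$. Measures are multiplied by $\Lambda^n$, time is divided by $\tau$, and the new velocity is $\tau g$. By (21) and (24), the residual and loss terms of $E'^2$ are at most $C\Lambda^nY^2/\tau$.

Scaling and Sobolev interpolation bound both the new squared $H^s$ norm of $g$ on the unit ball and $\|g\|_{L^\infty(B_{1/4})}^2$ by
$$C\Lambda^n\big(\|g\|_{L^2(B_{1/4})}^2+\tau^{-1}\|g\|_{H^s(B_{1/4})}^2\big).$$
By (23) and (24), the time integral of this expression is at most $C\Lambda^nY^2/\tau^2$. Splitting the new tail integral at $B_{1/4}$ bounds it by
$$C\|g\|_{L^\infty(B_{1/4})}+C\tau^{-1}T(g).$$
The velocity term of $E'^2$ is $\tau$ times the old-time integral of the new squared norm of $g$. It is thus at most $C\Lambda^nY^2/\tau+CE^2/\tau$. Altogether,
$$E'\le C\Lambda^{n/2-s}(E+C_\tau\sigma).$$
Since $s>n/2$, we can choose $\Lambda$ so that $C\Lambda^{n/2-s}\le1/2$. ∎

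Set $R_j=R_0\Lambda^{-j}$. Write $u^{(j)}$ for the successive averages, and $E_j,D_j,\sigma_j$ for the quantities at scale $R_j$. Suppose that $E_0\le C\kappa$, and that $\sigma_j\le C\kappa$ and $D_j\le\epsilon_1$ for all $j<J$. If $\kappa$ is small, Lemma 6 applies inductively. Summing its recursion gives, in the original time variable,
$$E_J\le C\kappa,\qquad \sup_t|u_t^{(J)}(x_0)-u_t(x_0)|\le C\Big(E_0+\sum_{j<J}\sigma_j\Big). \tag{25}$$

### A.4 POPULATION TRAINING

We prove a slightly stronger form of Theorem 1(a). Define
$$L(x)=[w_0]_\gamma+\sup_{R>0}R^{-\gamma}\Big(\frac1{\mu(B(x,R))}\int_{B(x,R)}\|P-P(x)\|_F^2\,d\mu\Big)^{1/2}.$$
We claim that, for every $L\ge0$,
$$\mu\big(\mathrm{Rev}\cap\{L(\cdot)\le L\}\big)\le C\,\mathcal R(w_0)\log^2(2+L). \tag{26}$$

Put $\kappa=c_0/\log(2+L)$, with $c_0$ small. We may assume that $\mathcal R(w_0)\le\kappa^2$. By the Hardy–Littlewood maximal inequality, outside a set of mass $C\mathcal R(w_0)/\kappa^2$, both $V(x_0,w_0(x_0))$ and all averages of $V(w_0)$ over balls centered at $x_0$ are at most $\kappa^2$. Fix such a point with $L(x_0)\le L$. We show that it is not revised.

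By (5), there is a vector $e$ with $|e|\le C\kappa$ and $V(x_0,w_0(x_0)-e)=0$. Set $u_*=w_0-e$. Define $u_t=u_*+te$ for $0\le t\le1$, and $u_t=w_{t-1}$ for $t\ge1$. Take $\theta=\mathbf 1_{t<1}$ in the original time variable.

On $[0,1]$, the residual in (17) is $Ae+\nabla V(u_t)-\nabla V(u_*)$. Its $L^2$ norm is at most $C\kappa$, by (5) and because $A$ maps constants to smooth functions. Together with (10) and (12), this shows that $u$ is admissible at scale $R_0$ with $E_0\le C\kappa$.

The maximal bound and (10) give $\sigma_j\le C\kappa$. The reference $u_*$ has zero loss at $x_0$, so we also have $\sigma_j\le CLR_j^\gamma$ whenever $LR_j^\gamma\le\kappa$. Therefore
$$\sum_{j\ge0}\sigma_j\le C\sum_{j\ge0}\min\{\kappa,LR_j^\gamma\}\le C\kappa\log(2+L/\kappa).$$
This tends to zero with $c_0$, uniformly in $L$.

In the original time variable, the $J$th averaging window has length $R_J^{-2s}$. Since all the paths equal $u_*$ at negative times,
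$$|u_t^{(J)}(x_0)-u_*(x_0)|\le tR_J^{2s}\sup_{r\le t}|u_r(x_0)-u_*(x_0)|\longrightarrow0$$
for each fixed $t\ge0$. Let $J\to\infty$ in (25). For small $c_0$, we get $|u_t(x_0)-u_*(x_0)|\le1/8$ for every $t$. Hence $x_0\notin\mathrm{Rev}$. This proves (26) and (3). ∎

### A.5 TRAINING ON A SAMPLE

Put $m_j=SR_j^n$. Let $J\ge0$ be the first index with $m_J\le C_2\log S$, where $C_2$ is a large constant. Then $J\le C\log S$.

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If independent centered vectors satisfy $\|\xi_i\|\le b$ and $\sum\mathbb E\|\xi_i\|^2\le v$, then
$$\mathbb P\Big\{\Big\|\sum\xi_i\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2v+2br/3}\Big).$$

Condition on one sample point and use it as $x_0$. At scale $R_j$, each sample has mass $1/m_j$. The centered contributions of the other samples to $\nu-\mu$, as elements of $H^s(B_1)^*$, satisfy these hypotheses with $b,v\le C/m_j$. The conditioned point contributes at most $C/m_j$. Thus, for $j<J$ and large $C_2$,
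$$\mathbb P\{D_j>\epsilon_1\}\le2e^{-cm_j}.$$
A union bound shows that, with probability at least $1-1/S$, we have $D_j\le\epsilon_1$ for every sample center and every $j<J$. This event does not depend on $P$ or $w_0$, and we work on it.

Put $\kappa=c_0/\log S$. We may assume that $\mathcal R_\nu(w_0)\le\kappa^2$. Take $u_*=w_0$, $u_t=w_t$ for $t\ge0$, and $\theta=\mathbf 1_{t<0}$. By (12), $E_0\le C\kappa$.

Call a sample point bad if $\sigma_j>\kappa$ for some $j<J$. A fixed enlargement of the corresponding ball has $\nu$-mass at most $CR_j^n$ in the original units. This follows from the discrepancy bound a fixed number of scales higher, and it is trivial for bounded $j$. Vitali's covering lemma therefore bounds the mass of bad points by $C\mathcal R_\nu(w_0)/\kappa^2$.

At any other sample point $x_0$, (25) gives $E_J\le C\kappa$ and
$$\sup_t|u_t^{(J)}(x_0)-w_t(x_0)|\le C\kappa\log S .$$
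This point has mass at least $1/m_J$ at scale $R_J$. Hence, for all $t$,
$$V\big(x_0,u_t^{(J)}(x_0)\big)\le m_JE_J^2\le C\kappa^2\log S .$$
The zeros of $V(x_0,\cdot)$ are uniformly separated. By (5) and continuity in time, $u_t^{(J)}(x_0)$ stays within $C\kappa\sqrt{\log S}$ of a single zero. Since it starts at $w_0(x_0)$, we conclude that
$$\sup_t|w_t(x_0)-w_0(x_0)|\le C\kappa\log S\le\tfrac14$$
for small $c_0$. This proves (4). ∎

## B PERMANENT DEFECTS: CONSTRUCTIONS AND PROOFS

### B.1 PROOF OF COROLLARY 2

The first assertion is Theorem 1(a), applied from time $t_0$.

Now suppose that the trajectory is $a$-locked. For $t\ge t_0$, the set $Z=\{v\cdot w_t=0\}$ is nonempty because $X$ is connected. On $Z$ we have $v^\top(w_tw_t^\top-P)v=-1$, so $\ell_{w_t}\ge1$.

Let $Z^\delta$ be the $\delta$-neighborhood of $Z$. We claim that
$$\mu(Z^\delta)\ge ca\delta\qquad(0<\delta\le1). \tag{27}$$
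This is clear if $\mu(Z^\delta)\ge a/2$. Otherwise, the Lipschitz function
$$\operatorname{sign}(v\cdot w_t)\min\{1,\operatorname{dist}(\cdot,Z)/\delta\}$$
takes each of the values $\pm1$ on mass at least $a/2$. Its gradient has $L^1$ norm at most $\mu(Z^\delta)/\delta$. The $L^1$ Poincaré inequality gives (27).

Take $c\le1$ and $\delta=\varepsilon^{p/(p+1)}$. Move mass $ca\delta$ from $Z^\delta$ to nearest points of $Z$. The $p$th transport moment is at most $\delta^{p+1}=\varepsilon^p$, and the moved mass has loss at least one. This proves (6).

For (7), let $|\cdot|_s$ denote the top-order Sobolev or Slobodeckij seminorm. There is $c>0$ such that
$$|q|_{s,B_1}\le1,\quad P_0q(0)=0\quad\Longrightarrow\quad\int_{B_1}\|qq^\top-P_0\|_F^2\ge c \tag{28}$$
for every constant rank-one projector $P_0$. Otherwise a violating sequence would be bounded in $L^4$, and hence in $H^s$. A subsequence would converge uniformly to a continuous $q$ with $qq^\top=P_0$ and $P_0q(0)=0$ for a limiting projector $P_0$, which is impossible.

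By (27), there are at least $ca\delta^{1-n}$ disjoint coordinate balls of radius $\delta$ centered on $Z$. On a ball with center $x$, apply (28) to the rescaling of $w_t-w_0+w_0(x)$, with $P_0=P(x)$. For small $\delta$, the oscillations of $w_0$ and $P$ on the ball are negligible, uniformly in $t$. So either the ball contributes $c\delta^n$ to the risk, or the squared seminorm of $w_t-w_0$ on it exceeds $\delta^{n-2s}$. Summing over the balls gives
$$\mathcal R(w_t)+\delta^{2s}\|w_t-w_0\|_A^2\ge ca\delta . \tag{29}$$

Suppose that $\mathcal R(w_t)\le bt^{-1/(2s)}$ for all large $t$. Applying (11) on dyadic time intervals gives $\|w_t-w_0\|_A^2\le Cb\,t^{1-1/(2s)}+O(1)$. Set $\delta=t^{-1/(2s)}$ in (29) and let $t\to\infty$. Since $2s>1$, we obtain $b\ge ca$. ∎

### B.2 PROOF OF PROPOSITION 3

The map $x\mapsto\tilde x/|\tilde x|$ embeds $X$ in an open hemisphere. Thus $\vartheta^2$ is smooth on $X\times X$ and vanishes only on the diagonal, with nondegenerate transverse Hessian. Formula (8) can be written as $K=K_0-\vartheta K_1$, where $K_0$ and $K_1$ are smooth and $K_1(x,x)=|\tilde x|^2/(2\pi)$.

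Near the diagonal, $\vartheta K_1$ has an expansion in homogeneous functions of $x-y$ of degrees $1,2,\ldots$. Away from the origin, the Fourier transform of $-|z|$ on $\mathbb R^n$ is a positive multiple of $|\xi|^{-n-1}$. Hence $K$ is classical and elliptic of order $-(n+1)$.

On a bounded interval $[-B,B]$, every smooth function satisfies
$$F(r)=F(-B)+F'(-B)(r+B)+\int_{-B}^BF''(b)(r-b)_+\,db .$$
The closed span in $C^\gamma(X)$ of the functions $(b\cdot\tilde x)_+$ therefore contains all plane waves, and hence all smooth functions.

Each coordinate of $g$ has covariance $\mathbb E_b[(b\cdot\tilde x)_+(b\cdot\tilde y)_+]$. Its increments have variance at most $|x-y|^2$, so $g$ lies almost surely in the closure of the smooth functions in $C^\gamma$. A continuous functional on that separable space with zero variance annihilates every $(b\cdot\tilde x)_+$, and is therefore zero. A centered Gaussian measure with this property has full support.

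The same density statement shows that the covariance operator is injective on $L^2(\mu)$. The kernel (8) is the sum of this covariance and a positive semidefinite kernel, so it is positive and injective. ∎

### B.3 PROOF OF THEOREM 4

We may decrease $\gamma$ so that $\gamma<s-n/2$. Then $K$ maps $L^1$ boundedly into $C^\gamma$. By (11), $[w_t]_\gamma=O(1+\sqrt t)$ along each trajectory.

**Lemma 7 (Rates under uniform convergence).** *Let $P$ be factorizable and $w_0\in C^\gamma$. If $w_tw_t^\top\to P$ uniformly, then $\mathcal R(w_t)=O(t^{-\gamma/(\gamma+s)})$. If also $w_0\in H^s$, then $\mathcal R(w_t)=O(1/t)$.*

*Proof.* By connectedness and continuity in time, we may assume that $w_t\to v$ uniformly. The risk is convex on a small uniform ball about $v$, which contains $w_t$ for all $t\ge t_0$. For $u$ in that ball with $u-w_{t_0}\in H^s$, convexity gives
$$\tfrac12\tfrac d{dt}\|w_t-u\|_A^2\le\mathcal R(u)-\mathcal R(w_t).$$
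Since the risk decreases,
$$\mathcal R(w_t)\le\mathcal R(u)+\frac{\|w_{t_0}-u\|_A^2}{2(t-t_0)} .$$
If $w_0\in H^s$, take $u=v$. In general, let $u-w_{t_0}$ be a mollification of $v-w_{t_0}$ at scale $\delta$. The bound becomes $O(\delta^{2\gamma}+\delta^{-2s}/t)$, and we optimize $\delta$. ∎

**Part (a).** Choose a smooth function $\varphi$ that has zero as a regular value and satisfies $\mu\{\pm\varphi>0\}>1/3$. The predictor $v\tanh(\varphi/\delta)$ has risk $O(\delta)$ and Hölder seminorm $O(1/\delta)$. Since $\delta\log^2(1/\delta)\to0$, for small $\delta$ it has risk below $\eta$ and satisfies the hypothesis of Corollary 2 strictly, with $a=1/4$. The same holds on a $C^\gamma$ neighborhood of it, which has positive probability.

**Part (b).** Consider targets with $v=(\cos\varphi,\sin\varphi,0,\ldots,0)$, where $\varphi$ is a smooth real function. Let $L_t(x)$ be the function of Appendix A.4, formed with $w_t$ in place of $w_0$. For a sufficiently large $C_*$, put
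$$\Gamma(t,L)=\mu\{L_t\ge L\}+C_*\mathcal R(w_t)\log^2(2+L).$$
By (26) and Markov's inequality, $\Gamma(t,L)$ bounds the mass of inputs that either satisfy $|v\cdot w_t|\le3/4$ or later move by more than $1/4$ from $w_t$.

Define two events:

- $\mathcal G(\varphi)$ is the event that $\Gamma(t,L)<1/10$ for some rational $t$ and $L$.
- $\mathcal T(\varphi)\subset\mathcal G(\varphi)$ is the event that, for one such pair, both sets $\{\pm v\cdot w_t>3/4\}$ also have mass greater than $2/5$.

On $\mathcal T(\varphi)$, the trajectory is $\frac14$-locked. Outside $\mathcal G(\varphi)$, taking $L$ of order $1+\sqrt t$ gives (9). We claim that, for every $\varphi$,
$$\sup_{\varphi'}\mathbb P(\mathcal T(\varphi'))\ge\mathbb P(\mathcal G(\varphi)). \tag{30}$$

Choose open sets $U_i$ with null boundary such that $\mathbf 1_{U_i}\rightharpoonup1/2$ in $L^2(\mu)$. For example, take half of each cell in increasingly fine triangulations. Let $\psi_{i,\lambda}$ be smooth and equal to $\mathbf 1_{U_i}$ outside the $\lambda$-neighborhood of $\partial U_i$. Put
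$$\varphi_{i,\lambda}=\varphi+\pi\psi_{i,\lambda}.$$
The new projector equals $P$ outside that neighborhood. As $\lambda\to0$, the new factor tends almost everywhere to $(1-2\cdot\mathbf 1_{U_i})v$.

Fix an initialization in $\mathcal G(\varphi)$, with witnesses $t$ and $L$, and fix $i$. As $\lambda\to0$, the new projectors converge to $P$ in $L^1$. By (11), the trajectories are uniformly bounded on $[0,t]$. Gronwall's inequality then shows that their values at time $t$ converge to $w_t$ in $C^\gamma$.

The corresponding functions $L_t$ also converge at every $x\notin\partial U_i$. Indeed, the projector is eventually unchanged on a fixed ball about $x$, and the averages over larger balls converge uniformly. Consequently the new $\Gamma(t,L)$ is below $1/10$ for small $\lambda$.

Put $\Omega_\pm=\{\pm v\cdot w_t>3/4\}$. As $\lambda\to0$, the masses of the two new sign sets have lower limits at least
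$$\mu(\Omega_\pm\setminus U_i)+\mu(\Omega_\mp\cap U_i).$$
As $i\to\infty$, both expressions tend to $\frac12\mu(\Omega_+\cup\Omega_-)>9/20$. So the initialization belongs to $\mathcal T(\varphi_{i,\lambda})$ for every large $i$ and then every small $\lambda$. Two applications of Fatou's lemma prove (30).

Let $q=\sup_\varphi\mathbb P(\mathcal G(\varphi))$. By (30), some $\varphi'$ has $\mathbb P(\mathcal T(\varphi'))>q-\eta$. For this target,
$$\mathbb P\big(\mathcal G(\varphi')\setminus\mathcal T(\varphi')\big)<\eta,$$
which proves the stated alternative. Uniform convergence is excluded by (6) in the first case and by Lemma 7 in the second.

**Part (c).** By (30), it suffices to show that $\mathbb P(\mathcal G(0))\to1$ as $\alpha\to0$. The target for $\varphi=0$ is the constant $P=e_1e_1^\top$.

On the unit sphere, the kernel (8) is strictly positive and rotation invariant. Its largest eigenvalue $\lambda_0$ is therefore simple, with constant eigenfunction. Almost surely, $\bar g=\int g\cdot e_1\,d\mu\ne0$. Fix such a realization. Let $a(t)$ solve
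$$\dot a=\lambda_0(a-a^3),\qquad a(0)=\alpha\bar g,$$
and set $y=w-ae_1$. In the $C^\gamma$ norm,
$$\dot y=KPy+O\big((a^2+\|y\|^2)\|y\|\big).$$

The operator $K$ is compact on $C^\gamma$ and has the same nonzero spectrum as on $L^2$. Hence $\|e^{tKP}\|\le Ce^{\lambda_0t}$. The first coordinate of $y_0$ has mean zero, so $\|e^{tKP}y_0\|\le C\alpha e^{(\lambda_0-\beta)t}$ for some $0<\beta<\lambda_0$.

Put $b(t)=\alpha e^{\lambda_0t}$ and $r(t)=\|y_t\|/b(t)$. Since $|a|\le|\bar g|\,b$, Duhamel's formula gives
$$r(t)\le Ce^{-\beta t}+I(t),\qquad I(t)=C\int_0^tb^2(1+r^2)\,r\,dt' .$$
Fix $B$, and define $t_\alpha$ by $b(t_\alpha)=B$. As long as $I\le1$, we have $\dot I\le Cb^2(e^{-\beta t}+I)$. Moreover,
$$\int_0^{t_\alpha}b^2\,dt\le\frac{B^2}{2\lambda_0},\qquad\int_0^{t_\alpha}b^2e^{-\beta t}\,dt\longrightarrow0\quad(\alpha\to0).$$
Gronwall's inequality gives $I(t_\alpha)\to0$, and hence $\|y_{t_\alpha}\|\to0$. The explicit solution for $a$ now shows that
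$$w_{t_\alpha}\longrightarrow\frac{\bar gB}{\sqrt{1+\bar g^2B^2}}\,e_1\quad\text{in }C^\gamma .$$
For large $B$, this limit is a constant of arbitrarily small risk. Thus $\Gamma(t,1)<1/10$ for $t$ near $t_\alpha$, once $\alpha$ is small. This holds for almost every $g$, so $\mathbb P(\mathcal G(0))\to1$. ∎
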